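# Exact storage capacity and retrieval dynamics of the vector Hopfield network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-temperature Hopfield network with $N$ spins on the unit sphere of $\mathbb R^d$ and $P=\alpha N$ random patterns. For every $d\ge3$ we prove the replica-symmetric formula for the energy in the retrieval region, and we obtain the critical capacity $\alpha_c(d)$ as the maximum of an explicit function. For large $d$ we control every fixed point and the whole retrieval trajectory, and both undergo a sharp transition at $\alpha d=4/27$. Below this value, every local minimum correlated with a pattern is a memory state, and retrieval succeeds from cues of vanishing overlap. Above it, no fixed point, stable or not, is correlated with a pattern. The network still denoises for all loads $\alpha\ll d$, and it forgets after a number of steps of order $\sqrt{d/\alpha}$.

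## I. Introduction

An associative memory stores patterns as attractors of a dynamics. For the Hopfield network with Ising spins [1], the replica method predicts that storage fails at about $0.138$ patterns per neuron [2]. Rigorous lower bounds were obtained in [3,4], the capacity was studied by Gaussian comparison and random duality in [5], and the limiting free energy was recently identified in [6]. A thermodynamic threshold does not, however, say whether correlated fixed points survive beyond it, or whether the dynamics finds the memories below it.

Nicoletti, D'Amico and Negri [7], motivated by the vector-valued tokens of transformers, introduced the network with $d$-dimensional spins. Their replica-symmetric (RS) computation gives a capacity of order $1/d$, and a numerical extrapolation suggests $d\,\alpha_c\to4/27$. They noticed that the same constant occurs in the spherical model with a quartic term of Bollé et al. [8]. They also found that one update denoises a cue up to loads of order $d$, an instance of the transient retrieval studied by Clark [9]. Later work treats quantum spins [10] and other spin manifolds [11], again with replicas. We know of no earlier proof of these capacity predictions.

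**Contributions.** We prove the zero-temperature capacity prediction of [7] for all $d\ge3$, including the constant $4/27$. We then go beyond the equilibrium computation. For large $d$ we show that one update of the network is a gradient step for an explicit function on the sphere of $\mathbb R^P$, uniformly over configurations. This lets us classify the correlated fixed points and follow the dynamics for all times.

**Summary of results.**

- *The RS capacity is exact for every $d\ge3$* (Theorem 1). Below it, all $P$ patterns have memory states protected by extensive barriers.
- *For large $d$, the same threshold governs all fixed points and the dynamics* (Theorems 2–5). A fixed point correlated with $k$ patterns requires $\alpha d\le 4/(27k^2)$ in the limit, and it is unstable if $k\ge2$.
- *Transient retrieval lasts for order $\sqrt{d/\alpha}$ steps* (Theorem 5). The scale $\alpha\propto d$ of [7] is where this lifetime falls to order one.

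**Outline of the paper.** Section II defines the model. Sections III and IV state the results below and above saturation, and Section V discusses their scope. The proofs are in Appendices A–D.

## II. Model definition

The pattern spins $\xi_i^\mu$, $i\le N$, $\mu\le P$, are independent and uniform on the unit sphere of $\mathbb R^d$. The spins $S_i$ are unit vectors; any other fixed norm only rescales the energy. Let $X_i$ be the $d\times P$ matrix with columns $\xi_i^\mu$. The energy is
$$H(S)=-\frac12\sum_{i\ne j}S_i\cdot J_{ij}S_j,\qquad J_{ij}=\frac1N X_iX_j^{\mathsf T}.$$
The dynamics is the synchronous *versor rule* of [7],
$$S_i(t+1)=\frac{\eta_i(t)}{|\eta_i(t)|},\qquad \eta_i=\sum_{j\ne i}J_{ij}S_j, \tag{1}$$
where a spin with zero field is left unchanged. Since $H$ is affine in each spin, every local minimum is a fixed point.

We write $\langle\cdot\rangle=N^{-1}\sum_i(\cdot)$ for site averages. The vector of Mattis overlaps is $m(S)=\langle X_i^{\mathsf T}S_i\rangle\in\mathbb R^P$. With $K_i=X_iX_i^{\mathsf T}/N$,
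$$\frac HN=-\frac{|m|^2}2+\frac12\langle S_i\cdot K_iS_i\rangle,\qquad \eta_i=X_im-K_iS_i. \tag{2}$$
Put $a=P/(Nd)$, and write the Gram matrix of the patterns as
$$Q=\langle X_i^{\mathsf T}X_i\rangle=\mathrm{Id}+\sqrt a\,W.$$
The symbols $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$ denote the Euclidean, maximum and operator norms. "With high probability" (w.h.p.) means with probability tending to one.

## III. The network below saturation

### A. Equilibrium energy at fixed spin dimension

Let $g$ be a standard Gaussian vector in $\mathbb R^d$ and $\hat e$ a unit vector. For $x\ge0$ define
$$f(x)=\mathbb E|x\hat e+g|,\qquad \Lambda(x)=1-(d-1)\,\mathbb E|x\hat e+g|^{-2},$$
$$A(x)=\sqrt{\frac2\pi}\;x^2\int_0^1t^2(1-t^2)^{\frac{d-1}2}e^{-x^2t^2/2}\,dt,\qquad \alpha_c(d)=\max_{x\ge0}A(x)^2. \tag{3}$$
The function $\Lambda$ is the replicon of [7]. The derivative $f'$ increases from $0$ to $1$. For a scalar overlap $m=f'(x)$, set
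$$R(m)=\frac{\sqrt\alpha+f(x)-xm}{\sqrt d},\qquad E(m)=\frac{\alpha}{2d}-\frac{m^2+R(m)^2}{2}. \tag{4}$$

**Theorem 1.** *Fix $d\ge3$ and let $P/N\to\alpha\in(0,\infty)$.*

*(a) $\Lambda$ is increasing, with a unique zero $x_0$. The function $A$ increases up to a point $x_c$ and then decreases to zero. We have $x_0<2<x_c$ and $m_{\rm AT}:=f'(x_0)<2/\sqrt{d+3}$. Moreover $d\,\alpha_c(d)\to4/27$ as $d\to\infty$.*

*(b) For every compact interval $\mathcal I\subset(m_{\rm AT},1)$ of positive length and every sufficiently small $\delta>0$,*
$$\min\Big\{H(S)/N:\ m_1(S)\in\mathcal I,\ \max_{\mu\ge2}|m_\mu(S)|\le\delta\Big\}\longrightarrow\min_{\mathcal I}E\quad\text{in probability}.$$

*(c) If $\alpha>\alpha_c(d)$, then $E$ is strictly increasing. If $\alpha<\alpha_c(d)$, it has a strict local minimum at $m_*=f'(x_*)$, where $x_*$ is the larger root of $A(x)=\sqrt\alpha$.*

*(d) Let $\alpha<\alpha_c(d)$. For every small $\varepsilon>0$ there is $c>0$ such that, w.h.p. and for all $\mu\le P$ simultaneously, the set*
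$$\Big\{S:\ |m_\mu-m_*|\le\varepsilon,\ \max_{\nu\ne\mu}|m_\nu|\le\varepsilon\Big\}$$
*contains a local minimum of $H$ whose energy is at least $cN$ below that of every boundary point.*

Thus $\alpha_c(d)$ is exactly the load at which the retrieval well of the energy profile disappears. This is the notion of capacity used in [2,5,7]. The inequality $x_0<x_c$ proves that the replicon is positive on the whole zero-temperature retrieval branch.

### B. The limit of large spin dimension

From now on, except in Appendix A, we consider any sequence of sizes with
$$d\to\infty,\quad P\to\infty,\quad d\le N,\quad \alpha/d\to0,\quad \alpha d\to b^2\in(0,\infty],\qquad \alpha=P/N. \tag{5}$$
No further relation between $d$ and $N$ is required. Define a step size $h$ and a potential $\Phi$ on the unit sphere of $\mathbb R^P$ by
$$h=\frac1d,\qquad \Phi(u)=\frac b2\,u\cdot Wu+\frac14\sum_\mu u_\mu^4\qquad(b<\infty),$$
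$$h=\sqrt a,\qquad \Phi(u)=\frac12\,u\cdot Wu\qquad(b=\infty).$$
In both cases $\sqrt a+1/d=O(h)$. Let $V$ be the spherical gradient of $\Phi$. For $b<\infty$, with powers of $u$ taken coordinatewise,
$$V(u)=bWu+u^3-\lambda(u)u,\qquad \lambda(u)=b\,u\cdot Wu+\sum_\mu u_\mu^4. \tag{6}$$

**Theorem 2.** *Assume (5). For a configuration $S$ with $m=m(S)\neq0$, put $u=m/|m|$ and let $S'$ be its update under (1). Then*
$$m(S')=r(u)\,u+hV(u)+\frac{o(h)}{|m|},\qquad r(u):=\langle|X_iu|\rangle=1-\frac1{4d}+h\Phi(u)+o(h). \tag{7}$$
*The errors are in probability, uniformly over all $S$ and all unit vectors $u$.*

The quartic term in $\Phi$ comes from the normalization of the individual spins. It accounts for the coincidence with the constant of [8], where such a term is part of the model.

### C. Fixed points and linear stability

Let $b<\infty$. Take an integer $k\ge1$, a vector $s\in\{0,\pm1\}^P$ with $k$ nonzero entries, and a root $\zeta\in(0,1)$ of
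$$\zeta(1-\zeta^2)=kb. \tag{8}$$
Roots exist exactly when $k^2b^2\le4/27$. We call
$$u^{\zeta,s}=\frac{\mathcal G_\zeta s}{|\mathcal G_\zeta s|},\qquad \mathcal G_\zeta=(\zeta+\zeta^{-1}-W)^{-1},$$
a *condensed vector of order $k$*. In the maximum norm it is within $o(1)$ of $\sqrt{(1-\zeta^2)/k}\;s$ (Appendix C).

When $b^2<4/27$, let $\zeta_*$ be the smaller root for $k=1$, and put $u_*^\mu=u^{\zeta_*,e_\mu}$. The limiting overlap $M=\sqrt{1-\zeta_*^2}$ is the largest root of $M^4(1-M^2)=b^2$.

**Theorem 3.** *Assume (5) with $b<\infty$, and fix $\delta,\varepsilon>0$. The following hold w.h.p.*

*(a) For every fixed point $S$ with $|m(S)|_\infty\ge\delta$, the vector $m(S)$ is within distance $\varepsilon$ of a condensed vector.*

*(b) If $b^2<4/27$, every local minimum with $|m(S)|_\infty\ge\delta$ has $m(S)$ within $\varepsilon$ of one of the $2P$ vectors $\pm u_*^\mu$.*

*(c) If $b^2<4/27$, each of these $2P$ vectors is within $\varepsilon$ of $m(S)$ for some local minimum $S$.*

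In particular no mixture of patterns is stored. At positive load, [7] had numerical evidence for this.

### D. Retrieval from weak cues

A *cue* is an initial configuration $S(0)$, independent of the patterns $\mu\ge2$, such that $m_1(S(0))/h\to+\infty$ in probability. For $b<\infty$, any overlap much larger than $1/d$ qualifies. Write $m(t)=m(S(t))$.

**Theorem 4.** *Assume (5) with $b^2<4/27$, and start from a cue. For every $\varepsilon>0$ there is $T$ such that, w.h.p.,*
$$|m(t)-u_*^1|\le\varepsilon\qquad\text{for all }t\ge Td.$$

## IV. The network above saturation

To describe the transient, let $L$ act on $\ell^2(\{0,1,2,\dots\})$ by $(L\psi)_n=\psi_{n-1}+\psi_{n+1}$, with $\psi_{-1}=0$. For $b<\infty$, let $\psi(\tau)$ be the unit vector solving
$$\dot\psi=bL\psi+\psi_0^3e_0-\lambda\psi,\qquad \lambda=b\,\psi\cdot L\psi+\psi_0^4,\qquad\psi(0)=e_0, \tag{9}$$
and put $\mathfrak m_b(\tau)=\psi_0(\tau)$. For $b=\infty$, with $I_1$ the modified Bessel function, put
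$$\mathfrak m_\infty(\tau)=I_1(2\tau)\sqrt{\frac{2}{\tau I_1(4\tau)}}. \tag{10}$$
These functions are positive and start from $1$. The last one decays as $(2/\pi)^{1/4}\tau^{-3/4}$.

**Theorem 5.** *Assume (5), and start from a cue.*

*(a) For every $b\in(0,\infty]$ and $T<\infty$,*
$$\max_{1\le t\le T/h}|m_1(t)-\mathfrak m_b(ht)|\to0\quad\text{in probability}.$$

*(b) If $4/27<b^2\le\infty$, then for every $\varepsilon>0$, w.h.p. no fixed point has $|m|_\infty\ge\varepsilon$.*

*(c) If $4/27<b^2\le\infty$, then for every $\varepsilon>0$ there is $T$ such that, w.h.p., $|m(t)|_\infty\le\varepsilon$ for all $t\ge T/h$.*

So the first update raises the overlap to $1-o(1)$. Above saturation the overlap then decays on the time scale $1/h\asymp\sqrt{d/\alpha}$, and it never returns.

## V. Discussion

*Three notions of capacity.* The loss of the energy well, the loss of all correlated fixed points and the failure of the dynamics are different events. For large $d$ all three occur at $\alpha=(4/27+o(1))/d$. At fixed $d$, Theorem 1 locates the first one exactly. It does not exclude isolated local minima slightly above $\alpha_c(d)$, and it does not identify the energy profile below $m_{\rm AT}$.

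*Storage and denoising.* By Theorem 2, an update moves the overlap vector toward a pattern by an amount of order $1/d$. Cross-talk moves it by an amount of order $\sqrt{\alpha/d}$. Storage needs the first effect to balance the second, which gives $\alpha\propto1/d$. Denoising only needs the second to be small, which gives $\alpha\ll d$. Between these scales the motion is the zero-temperature flow of the spherical two-spin glass [12], which is the origin of (10).

*Open cases.* We have not treated positive temperature, the case $d=2$, the long-time dynamics at $b^2=4/27$, or the localized soft modes predicted in [7].

## References

1. J. J. Hopfield, Proc. Natl. Acad. Sci. USA 79, 2554 (1982).
2. D. J. Amit, H. Gutfreund, H. Sompolinsky, Ann. Phys. 173, 30 (1987).
3. C. M. Newman, Neural Networks 1, 223 (1988).
4. J. Feng, M. Shcherbina, B. Tirozzi, arXiv:math-ph/0012038.
5. M. Stojnic, arXiv:1306.3764 and arXiv:2403.01907.
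6. A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, arXiv:2611.03306.
7. F. Nicoletti, F. D'Amico, M. Negri, J. Phys. A 58, 505005 (2025), arXiv:2507.02586.
8. D. Bollé, Th. M. Nieuwenhuizen, I. Pérez Castillo, T. Verbeiren, arXiv:cond-mat/0305316.
9. D. G. Clark, arXiv:2506.05303.
10. R. D. Barney, S. Bhattacharjee, V. Galitski, K. Agarwal, I. Martin, arXiv:2606.06597.
11. V. Galitski, arXiv:2608.08226.
12. L. F. Cugliandolo, D. S. Dean, J. Phys. A 28, 4213 (1995).
13. M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).
14. P. Carmona, Y. Hu, Ann. Inst. H. Poincaré Probab. Statist. 42, 215 (2006).
15. E. Bolthausen, Commun. Math. Phys. 325, 333 (2014).
16. M. Sellke, arXiv:2105.03506.
17. R. Berthier, A. Montanari, P.-M. Nguyen, Inf. Inference 9, 33 (2020), arXiv:1708.03950.
18. Z. D. Bai, Y. Q. Yin, Ann. Probab. 16, 863 (1988).
19. K. R. Davidson, S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. I (2001).
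20. E. Goles, F. Fogelman-Soulié, D. Pellegrin, Discrete Appl. Math. 12, 261 (1985).

## Appendix A: The energy at fixed spin dimension

Throughout the appendices we use concentration on products of spheres [13]. If $F$ is a 1-Lipschitz function of any number of independent uniform unit vectors in $\mathbb R^d$, $d\ge3$, then
$$\mathbb P(|F-\mathbb EF|>t)\le2e^{-cdt^2}, \tag{A1}$$
with $c$ universal.

In this appendix $d$ is fixed, and constants may depend on $d$, $\alpha$ and the tolerances. An event is *overwhelming* if it fails with probability at most $e^{-cN}$ for large $N$. By (A1) and a net argument, $\mathbb E\|Q\|\le C$, and $\|Q\|\le C$ is overwhelming. On this event $|m(S)|\le C$ for all $S$. The law of large numbers gives $\langle\|K_i-(\alpha/d)\mathrm{Id}\|\rangle\to0$ in probability. Hence, uniformly in $S$,
$$\frac HN=\frac\alpha{2d}-\frac{m_1^2+|\bar m|^2}2+o(1),\qquad \bar m=(m_2,\dots,m_P). \tag{A2}$$

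### 1. The scalar functions

We use the identities
$$|z|=\frac1{\sqrt{2\pi}}\int_0^\infty\frac{1-e^{-s|z|^2/2}}{s^{3/2}}ds,\qquad |z|^{-2}=\frac12\int_0^\infty e^{-s|z|^2/2}ds,$$
together with $\mathbb Ee^{-s|x\hat e+g|^2/2}=(1+s)^{-d/2}e^{-x^2s/(2+2s)}$. Substituting $t^2=s/(1+s)$ in the first and $t^2=1/(1+s)$ in the second gives
$$f'(x)=\sqrt{\tfrac2\pi}\,x\int_0^1(1-t^2)^{\frac{d-1}2}e^{-x^2t^2/2}dt,\qquad \frac{1-\Lambda(x)}{d-1}=\int_0^1t^{d-3}e^{-x^2(1-t^2)/2}dt.$$
Thus $\Lambda$ increases from $-1/(d-2)$. At $x=2$ the last integrand is at most $e^{-(d-1)(1-t)}$, so $\Lambda(2)>0$ and $x_0<2$.

Differentiating (3) gives $xA'/A=2-\mathbb E_xv^2$, where $v=xt\ge0$ has density proportional to
$$v^2(1-v^2/x^2)_+^{(d-1)/2}e^{-v^2/2}.$$
These densities have a monotone likelihood ratio in $x$, so $\mathbb E_xv^2$ increases strictly from $0$ to $3$. Hence $A$ has a unique critical point $x_c$, which is its maximum. Dropping the decreasing factor $e^{-v^2/2}$ leaves a beta integral, which gives $\mathbb E_xv^2\le3x^2/(d+4)$. At $x=2$ this is less than $2$, so $x_c>2$.

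The bound $1-t^2\le e^{-t^2}$ gives
$$f'(x)\le\frac{x}{\sqrt{x^2+d-1}},\qquad A(x)\le\frac{x^2}{(x^2+d-1)^{3/2}}\le\sqrt{\frac4{27(d-1)}}.$$
Dominated convergence in the variable $v$ gives $d\,A(\sqrt{2d})^2\to4/27$. This proves Theorem 1(a).

Gaussian integration by parts gives
$$\kappa(x):=\mathbb E\,\frac{g\cdot(x\hat e+g)}{|x\hat e+g|}=f-xf'=f''+(d-1)\frac{f'}x.$$
Also $A=-x(f'/x)'=d\,f'/x-\kappa$. Since $R'(m)=-x/\sqrt d$, we obtain
$$E'(m)=\frac xd\big(\sqrt\alpha-A(x)\big),$$
which proves Theorem 1(c).

### 2. Comparison with Gaussian patterns

Let $n=P-1$ and let $Z_i$ be the $d\times n$ matrix with columns $\sqrt d\,\xi_i^\mu$, $\mu\ge2$. Then $\sqrt d\,u\cdot\bar m=\langle S_i\cdot Z_iu\rangle$. Let $G_i$ be standard Gaussian matrices of the same size. The next lemma uses the interpolation of [14]. The separation of large and small coordinates that follows it is also used, for Ising spins, in [6].

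**Lemma A1.** *Let $\mathcal A$ be a set of configurations, $F$ a bounded function on it, and $\mathcal B\subset\{u\in\mathbb R^n:|u|\le1,\ |u|_\infty\le\varepsilon\}$. Assume these are deterministic and the sets nonempty. Put*
$$\mathcal L(Z)=\sup_{S\in\mathcal A,\,u\in\mathcal B}\big[F(S)+\langle S_i\cdot Z_iu\rangle\big].$$
*Then $|\mathbb E\mathcal L(Z)-\mathbb E\mathcal L(G)|\to0$ as $\varepsilon\to0$, uniformly in $N,\mathcal A,\mathcal B,F$.*

*Proof.* Partition $\mathcal A\times\mathcal B$ into at most $(C/\rho)^{CN}$ cells of diameter $\rho\sqrt N$ in $S$ and $\rho$ in $u$. Keep in each cell one point where $F$ is within $\rho$ of its supremum on the cell. This changes both expectations by at most $C\rho$. Replace the maximum by $\mathcal F=(\beta N)^{-1}\log\sum e^{\beta N[\cdots]}$, at cost $C\log(C/\rho)/\beta$. Assume $\beta\varepsilon\le1$.

Consider $\mathcal F$ at $Z(t)=\sqrt t\,Z+\sqrt{1-t}\,G$. Its third derivatives in the $d$-dimensional entry $(i,\mu)$ are bounded by $C\beta^2/N$ times the Gibbs average of $|u_\mu|^3$. Moving that entry by $v$ changes Gibbs weights by a factor of at most $e^{2|v|}$.

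In $\frac{d}{dt}\mathbb E\mathcal F$, expand the gradient in the entry $(i,\mu)$ around the value $0$ of that entry. The terms of order zero and one vanish, because the two laws have mean zero and the same covariance. By the bound on the weights and the independence of the entries, the remainder is at most
$$\frac{C\beta^2}{N\sqrt{t(1-t)}}\;\mathbb E\big[\text{Gibbs average of }|u_\mu|^3\text{ at }Z(t)\big].$$
Since $\sum_\mu|u_\mu|^3\le\varepsilon$, summing over $i,\mu$ and integrating in $t$ gives $C\beta^2\varepsilon$. Choose $\rho$, then $\beta$, then $\varepsilon$. ∎

The function $\mathcal L$ is $N^{-1/2}$-Lipschitz. For either disorder, it is therefore overwhelmingly within any fixed distance of its mean.

**Lemma A2.** *There is $\delta_1=\delta_1(d,\alpha)>0$ such that the following event is overwhelming for each $x\ge0$ and $\gamma>0$. For all $S$ and all unit vectors $u$ with $|u|_\infty\le\delta_1$,*
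$$x\,m_1+\sqrt d\,u\cdot\bar m\le f(x)+\sqrt\alpha-\tfrac14\sqrt\alpha\,|u|_\infty^2+\gamma. \tag{A3}$$

*Proof.* Write $u=w+u'$, where $w$ holds the coordinates of modulus larger than $\varepsilon$. There are at most $\varepsilon^{-2}$ of them. Round them toward zero on a fine fixed grid. On $\|Q\|\le C$ this changes the left side by an arbitrarily small amount, and it leaves polynomially many choices of $w$.

Fix such a $w$ and put $\tau=\sqrt{1-|w|^2}$. Take the supremum of the left side over $S$ and over $u'$ supported off $w$, with $|u'|\le\tau$ and $|u'|_\infty\le\varepsilon$. By (A1) and a union bound it suffices to bound its expectation.

Condition on the first pattern and on those in the support of $w$. Lemma A1 lets us take the other patterns Gaussian. We then drop the constraint on $|u'|_\infty$, and by convexity take $|u'|=\tau$. On this set
$$|S\otimes u'-\tilde S\otimes\tilde u'|^2\le\tau^2|S-\tilde S|^2+N|u'-\tilde u'|^2.$$
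The Sudakov–Fernique inequality, used for Hopfield ground states in [5], therefore bounds the expectation by
$$\mathbb E|x\xi_1^1+Z_1w+\tau g|+\tau\sqrt{n/N}.$$

The map $v\mapsto\mathbb E|v+sg|$ has third derivatives bounded by $C/s^2$. If $\tau^2\ge1/2$, replacing the columns of $Z_1$ by Gaussians one at a time thus costs at most $C\sum|w_\mu|^3\le C\delta_1|w|^2$. If $\tau^2<1/2$, then $|w|^2>1/2$. In that case we add an independent Gaussian of scale $\delta_1^{1/3}$ before the replacement and remove it afterwards, at total cost $C\delta_1^{1/3}$.

In both cases the first term is at most $f(x)+C\delta_1^{1/3}|w|^2$, with $C=C(d)$. Choose $C\delta_1^{1/3}\le\sqrt\alpha/4$. Since $\tau\le1-|w|^2/2$, and $|w|^2\ge|u|_\infty^2-\varepsilon^2$ up to rounding, (A3) follows for small $\varepsilon$. ∎

### 3. Attaining the bound

We use an iteration of Bolthausen's type [15], as was done for spin glasses in a field in [16].

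**Lemma A3.** *Let $x>x_0$, $m=f'(x)$ and $\gamma>0$. Overwhelmingly, some $S$ satisfies $|m_1-m|\le\gamma$, $|\bar m|\ge R(m)-\gamma$ and $|\bar m|_\infty\le\gamma$.*

*Proof.* Rotating each site, we may assume $\xi_i^1=\hat e$. Put $\pi_\rho(z)=z/\max(|z|,\rho)$. Evaluating at $z=x\hat e+g$, as $\rho\to0$ we have
$$q:=\mathbb E|\pi_\rho|^2\to1,\qquad \kappa_\rho:=\mathbb E\operatorname{div}\pi_\rho\to\kappa(x),\qquad \mathbb E\|\nabla\pi_\rho\|_F^2\to1-\Lambda(x)<1.$$
In the last limit the ball $|z|<\rho$ contributes $O(\rho^{d-2})$. Fix a small $\rho$ with $\mathbb E\|\nabla\pi_\rho\|_F^2<q$.

Let $\alpha_N=n/N$. Starting from a deterministic unit vector $u^0$ and $S^{-1}=0$, iterate
$$v_i^t=G_iu^t-\sqrt{\alpha_N/q}\;S_i^{t-1},\qquad S_i^t=\pi_\rho(x\hat e+v_i^t),\qquad u^{t+1}=\frac{\langle G_i^{\mathsf T}S_i^t\rangle-\kappa_\rho u^t}{\sqrt{\alpha_Nq}}.$$
This is approximate message passing with an $Nd\times n$ Gaussian matrix and Lipschitz nonlinearities. State evolution [17, Theorem 1] gives the following for any fixed number of steps. The empirical laws of $(v_i^t)_{t\ge0}$ and of $(\sqrt n\,u_\mu^t)_{t\ge1}$ converge in probability, with their second moments, to centered Gaussians. Their covariances are $C_{st}\mathrm{Id}$ and $C_{st}$, where
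$$C_{tt}=1,\qquad C_{0,t+1}=0,\qquad C_{s+1,t+1}=\Gamma(C_{st}).$$
Here $\Gamma(c)=q^{-1}\mathbb E\,\pi_\rho(x\hat e+g)\cdot\pi_\rho(x\hat e+g')$, for standard Gaussians $g,g'$ with correlation $c$.

By the Hermite expansion, $\Gamma$ is a power series with nonnegative coefficients. It satisfies $\Gamma(1)=1$ and $\Gamma'(1)=q^{-1}\mathbb E\|\nabla\pi_\rho\|_F^2<1$. Hence $C_{t,t+1}\to1$. As $N\to\infty$,
$$\langle S_i^t\cdot G_iu^{t+1}\rangle\to\sqrt{\alpha q}+\kappa_\rho C_{t,t+1},\qquad \langle\hat e\cdot S_i^t\rangle\to\mathbb E\,\hat e\cdot\pi_\rho.$$
For small $\rho$ and large $t$, these limits are arbitrarily close to $\sqrt d\,R(m)$ and $m$.

Normalizing the spins changes both quantities by amounts that vanish with $\rho$. For any fixed $\varepsilon$, deleting the coordinates of $u^{t+1}$ above $\varepsilon$ and normalizing changes it by $o(1)$, because the second moments converge. Apply Lemma A1 with $\mathcal A=\{|m_1-m|\le\gamma\}$ and $F=0$, followed by concentration. For the true patterns, overwhelmingly there are $S\in\mathcal A$ and $u$ with
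$$|u|\le1,\qquad |u|_\infty\le\sqrt\gamma,\qquad u\cdot\bar m\ge R(m)-\gamma.$$

It remains to bound $|\bar m|_\infty$. The constants in this step do not depend on $\gamma$. Since $|\bar m|\le C$, we have $|u|\ge c$. For any $\mu\ge2$ put $\tilde u=u+\sqrt\gamma\,\mathrm{sign}(m_\mu)e_\mu$. Then $|\tilde u|^2\le1+3\gamma$, and for small $\gamma$ the bound (A3) applies to $\tilde u/|\tilde u|$. It gives
$$R(m)-\gamma+\sqrt\gamma\,|m_\mu|\le\tilde u\cdot\bar m\le R(m)+C\gamma.$$
So $|\bar m|_\infty\le C\sqrt\gamma$. Since $\gamma$ is arbitrary, the lemma follows. ∎

### 4. Proof of Theorem 1(b) and (d)

Suppose $m_1\in\mathcal I$ and $|\bar m|_\infty\le\delta$, with $\delta$ small. Note that $R\ge\sqrt{\alpha/d}$. If $|\bar m|\ge R(m_1)/2$, we may apply (A3) to $u=\bar m/|\bar m|$, with $x$ in a fine finite grid. This gives
$$|\bar m|\le R(m_1)-c|\bar m|_\infty^2+\gamma,$$
with $c$ independent of $\gamma$. The same bound is trivial if $|\bar m|<R(m_1)/2$. By (A2), for any $\gamma>0$,
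$$H/N\ge E(m_1)+c|\bar m|_\infty^2-\gamma. \tag{A4}$$
Lemma A3, applied at interior points of $\mathcal I$, gives the matching upper bound. This proves (b).

For (d), take $\mathcal I=[m_*-\varepsilon,m_*+\varepsilon]$, which is allowed because $x_*>x_c>x_0$. On the boundary of the set in (d), the bound (A4) gives $H/N\ge E(m_*)+2c'$ for some $c'>0$. Lemma A3 gives an interior point with $H/N\le E(m_*)+c'$. The minimizer over the set is therefore interior. The estimate (A2) is common to all patterns and the other events are overwhelming, so a union bound over $\mu$ finishes the proof. ∎

## Appendix B: Reduction in the limit of large spin dimension

We now assume (5). Constants do not depend on $N,P,d$, and $o(\cdot)$ is meant in probability.

By (A1) and nets on the unit spheres of $\mathbb R^d$ and $\mathbb R^P$, we have $\mathbb E\|X_i\|^4\le C(1+P/d)^2$. Hence $\mathbb E\|K_i\|^2\le C(N^{-1}+a)^2$. The assumption $d\le N$ gives $N^{-1}\le\sqrt{a/P}$, so
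$$\langle\|K_i\|^2\rangle^{1/2}=o(h). \tag{B1}$$

### 1. The spectrum of the Gram matrix

Let $\sigma$ be the semicircle law on $[-2,2]$.

**Lemma B1.** *We have $\|W\|\to2$. For every continuous $\varphi$,*
$$\max_{\mu,\nu}\Big|\varphi(W)_{\mu\nu}-\delta_{\mu\nu}\int\varphi\,d\sigma\Big|\to0.$$

*Proof.* Multiply each $\xi_i^\mu$ by an independent radius, so that it becomes Gaussian with covariance $\mathrm{Id}/d$. The radius has second moment $1$ and mean $\theta\to1$. Let $W_G$ be the resulting analogue of $W$, a centered and rescaled Wishart matrix.

Since $P\to\infty$ and $P/(Nd)\to0$, the spectral law of $W_G$ tends to $\sigma$ [18]. The singular values of an $Nd\times P$ standard Gaussian matrix lie within $\sqrt P+t$ of $\sqrt{Nd}$, except with probability $2e^{-t^2/2}$ [19]. So $\mathbb E\|W_G\|\le2+o(1)$. The diagonal of $W_G$ has expected norm $O(\sqrt{\log P/P})$. Its off-diagonal part $W_G^\circ$ satisfies
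$$\mathbb E[W_G^\circ\mid\xi]=\theta^2W,\qquad \mathbb E\|W_G^\circ-W\|_F^2=2(1-\theta^2)(P-1)=o(P).$$
The first identity and Jensen's inequality give $\mathbb E\|W\|\le2+o(1)$. The second and the Hoffman–Wielandt inequality show that the spectral law of $W$ tends to $\sigma$. In particular $\|W\|\ge2-o(1)$, and so $\|W\|\to2$.

It now suffices to treat Lipschitz $\varphi$ supported in $[-3,3]$. Stack the $X_i$ into an $Nd\times P$ matrix $X$. The even function $\tilde\varphi(s)=\varphi((s^2/N-1)/\sqrt a)$ has Lipschitz constant $C\sqrt{d/P}$. The matrix $\varphi(W)$ is a diagonal block of $\tilde\varphi$ applied to $\begin{pmatrix}0&X\\X^{\mathsf T}&0\end{pmatrix}$. A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm, with the same constant. By (A1), each entry is thus within $t$ of its mean except with probability $2e^{-cPt^2}$.

Off-diagonal means vanish, by reversing the sign of one pattern. Diagonal means equal $\mathbb E\operatorname{tr}\varphi(W)/P$, by exchangeability. A union bound concludes. ∎

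### 2. A uniform law of large numbers

For $z,y\in\mathbb R^d$, let $\Delta$ be the largest distance from $1$ among the four numbers $|z|$, $|y|$ and $|z\pm y|/\sqrt2$.

**Lemma B2.** *Let $Y(z,y)$ be locally Lipschitz, with $|Y|\le C\Delta^2$ and $|\nabla Y|\le C(1+|z|+|y|)$. Then, uniformly over orthonormal pairs $u,w\in\mathbb R^P$,*
$$\langle Y(X_iu,X_iw)\rangle=\mathbb EY(X_1u,X_1w)+o(h).$$

*Proof.* For a unit vector $p$, the variable $|X_ip|$ is 1-Lipschitz with second moment $1$. By (A1), $\Delta$ is subgaussian with scale $C/\sqrt d$. So $Y$ is subexponential with scale $C/d$.

Put $\ell=\log(1/h)$, which is eventually at most $\log d$. The orthonormal pairs have an $h^2$-net of size $e^{CP\ell}$. By Bernstein's inequality, w.h.p. all deviations on the net are at most
$$\frac Cd\big(\sqrt{\alpha\ell}+\alpha\ell\big)=C\sqrt{a\ell/d}+Ca\ell=o(h).$$
On the event $\|Q\|\le2$, both sides of the claim are $C$-Lipschitz in $(u,w)$, by Cauchy–Schwarz. This extends the bound off the net. ∎

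For $z=X_1u$ and $y=X_1w$, put $D=|z|^2-1$, $D'=|y|^2-1$ and $B=y\cdot z$. Each is $O(\Delta+\Delta^2)$. The variables $\xi_1^\mu\cdot\xi_1^\nu$, $\mu<\nu$, are centered and uncorrelated with variance $1/d$. Therefore
$$\begin{aligned}\mathbb ED^2&=\tfrac2d\Big(1-\sum u_\mu^4\Big),&\mathbb EBD&=-\tfrac2d\,w\cdot u^3,\\ \mathbb EDD'&=-\tfrac2d\sum u_\mu^2w_\mu^2,&\mathbb EB^2&=\tfrac1d\Big(1-2\sum u_\mu^2w_\mu^2\Big).\end{aligned} \tag{B2}$$
We write $\approx$ for equality up to $O(\Delta^3+\Delta^4)$. Such an error has expectation $O(d^{-3/2})=o(h)$.

### 3. Proof of Theorem 2

Let $\pi(z)=z/\max(|z|,1/2)$, which is 2-Lipschitz, and let $\omega(z)=\big(\big||z|-1\big|-1/8\big)_+$. Lemma B2 applies to the three functions
$$(|z|-1)^2\approx D^2/4,\qquad \omega(z)\approx0,\qquad y\cdot(\pi(z)-z)\approx-BD/2.$$
The required bounds follow from Taylor's formula when $\Delta\le1/8$, and from quadratic growth otherwise.

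Write $z_i=X_iu$ and $y_i=X_iw$. Using (B2) and the identity $|z|=1+D/2-(|z|-1)^2/2$, we obtain the formula for $r(u)$ in (7). We also obtain
$$\sup_{|p|=1}\langle\omega(X_ip)\rangle=o(h),\qquad \langle y_i\cdot\pi(z_i)\rangle=\sqrt a\,w\cdot Wu+\frac{w\cdot u^3}d+o(h)=h\,w\cdot V(u)+o(h). \tag{B3}$$

By (2), $\eta_i=|m|(z_i-k_i)$ with $k_i=K_iS_i/|m|$. If $|z_i-k_i|\ge1/2$, then $S_i'=\pi(z_i-k_i)$. Otherwise $|k_i|>1/4$ or $|z_i|<3/4$. In all cases
$$|S_i'-\pi(z_i)|\le8|k_i|+2\cdot\mathbf 1\{|z_i|<3/4\}. \tag{B4}$$
For any unit vector $p$,
$$|X_ip|\,\mathbf 1\{|z_i|<3/4\}\le9\,\omega(z_i)+\omega(X_ip).$$
Together with (B1), (B3) and Cauchy–Schwarz, this gives
$$m(S')=\langle X_i^{\mathsf T}\pi(z_i)\rangle+o(h)/|m|.$$
Here we used $|m|\le\|Q\|^{1/2}\le2$ to absorb the terms $o(h)$. By (B3), the component of $m(S')$ orthogonal to $u$ is as claimed. The component along $u$ is $\langle z_i\cdot S_i'\rangle$, and $|z_i|-2|k_i|\le z_i\cdot S_i'\le|z_i|$. ∎

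Consequently, whenever $|m(S)|$ is bounded away from zero,
$$|m(S')|=r(u)+o(h)=1+o(1),\qquad \frac{m(S')}{|m(S')|}=u+hV(u)+o(h). \tag{B5}$$

### 4. The Hessian

For $b<\infty$, the spherical Hessian of $\Phi$ at $u$ is the form
$$\mathcal H_u(w)=b\,w\cdot Ww+3\sum_\mu u_\mu^2w_\mu^2-\lambda(u)|w|^2,\qquad w\perp u.$$

**Lemma B3.** *Fix $\delta>0$. Uniformly over local minima of $H$ with $|m|\ge\delta$, and over unit vectors $w\perp u=m/|m|$, we have $\mathcal H_u(w)\le o(1)$.*

*Proof.* For tangent vectors $t_i\perp S_i$, the second-order condition at a local minimum is
$$\langle|\eta_i||t_i|^2\rangle+\langle t_i\cdot K_it_i\rangle\ge|\langle X_i^{\mathsf T}t_i\rangle|^2\ge2\langle t_i\cdot y_i\rangle-1.$$
Fix a Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $[7/8,9/8]$ and supported in $[3/4,5/4]$. Put $\chi_i=\chi(|z_i|)\chi(|y_i|)$. Let $y_i^\perp$ be the part of $y_i$ orthogonal to $S_i$, and take
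$$t_i=\frac{\chi_i\,y_i^\perp}{|m||z_i|}.$$
These vectors are uniformly bounded. Using $|\eta_i|\le|m||z_i|+\|K_i\|$, the estimate (B1) and $2\chi_i-\chi_i^2\ge\chi_i$, we get
$$\big\langle\chi_i|y_i^\perp|^2/|z_i|\big\rangle\le|m|+o(h)\le\langle|z_i|\rangle+o(h).$$
The last step uses $|m|=\langle z_i\cdot S_i\rangle$. By (B4) with $S'=S$, we may replace $S_i$ by $z_i/|z_i|$ in $y_i^\perp$ at cost $o(h)$. Hence $\langle Y(z_i,y_i)\rangle+\langle|y_i|^2-|z_i|^2\rangle\le o(h)$, where
$$Y=\chi(|z|)\chi(|y|)\,\frac{|y|^2-B^2/|z|^2}{|z|}-|z|-D'+D\ \approx\ \frac{D^2}2-\frac{DD'}2-B^2.$$
This $Y$ satisfies the hypotheses of Lemma B2. By (B2), its mean is $h\big(3\sum u_\mu^2w_\mu^2-\sum u_\mu^4\big)+o(h)$. Finally, $\langle|y_i|^2-|z_i|^2\rangle=\sqrt a\,(w\cdot Ww-u\cdot Wu)$. Dividing by $h$ gives the claim. ∎

## Appendix C: Fixed points and the instability of mixtures

Every subsequence of sizes has a further subsequence along which the conclusions of Appendix B hold almost surely. For Lemma B1 one uses a countable dense family of test functions. It therefore suffices, here and in Appendix D, to argue deterministically along such a subsequence.

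For $0<|\zeta|<1$, put $g_j=\int(\zeta+\zeta^{-1}-x)^{-j}\sigma(dx)$. The Stieltjes transform of $\sigma$ and its derivatives give
$$g_1=\zeta,\qquad g_2=\frac{\zeta^2}{1-\zeta^2},\qquad g_3=\frac{\zeta^3}{(1-\zeta^2)^3}. \tag{C1}$$
By Lemma B1, $(\mathcal G_\zeta^j)_{\mu\nu}=g_j\delta_{\mu\nu}+o(1)$ uniformly. So a condensed vector is within $o(1)$ of $c\,s$ in the maximum norm, where $c^2=(1-\zeta^2)/k=b/\zeta$. Its cube is then within $o(1)$ of $c^3s$ in the Euclidean norm. Since $b/|\mathcal G_\zeta s|\to bc/\zeta=c^3$, it follows that
$$V(u^{\zeta,s})\to0,\qquad \lambda(u^{\zeta,s})\to b(\zeta+\zeta^{-1}). \tag{C2}$$

### 1. Approximate critical points

**Lemma C1.** *For all $\delta,\varepsilon>0$ there is $\varepsilon'>0$ such that, for all large sizes, every unit vector with $|V(u)|\le\varepsilon'$ and $|u|_\infty\ge\delta$ is within $\varepsilon$ of a condensed vector. If $4/27<b^2\le\infty$, there is no such unit vector.*

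*Proof.* Arguing by contradiction, it suffices to treat a sequence with $V(u)\to0$ and $|u|_\infty\ge\delta$. We pass to subsequences freely.

First let $b<\infty$. Order the coordinates by decreasing modulus. We may assume that the $j$-th one converges to $c_j$ for each $j$, and that $\lambda(u)\to\lambda$. We may also assume that the spectral measure of $W$ in the vector $u$ converges to a probability measure $\nu$. Note that $c_1\ne0$.

The part of $u^3$ beyond its $j$ largest coordinates has norm at most $1/j$. So Lemma B1 gives, for continuous $\varphi$,
$$u^3\cdot\varphi(W)u^3\to\Sigma\int\varphi\,d\sigma,\qquad \Sigma=\sum_jc_j^6>0.$$
By (6), $u^3=(\lambda-bW)u+o(1)$. Hence $(\lambda-bx)^2\nu(dx)=\Sigma\,\sigma(dx)$, and so
$$\int(\lambda-bx)^{-2}\sigma(dx)<\infty.$$
This integral diverges for $|\lambda|\le2b$, endpoints included. Thus $\lambda=b(\zeta+\zeta^{-1})$ with $0<|\zeta|<1$, and
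$$u=b^{-1}\mathcal G_\zeta u^3+o(1).$$
Reading off coordinates gives $c_j=\zeta c_j^3/b$. So $\zeta>0$, and each $c_j^2$ is $0$ or $b/\zeta$. Since $\sum c_j^2\le1$, a finite number $k\ge1$ of them are nonzero, and $u^3=(b/\zeta)^{3/2}s+o(1)$ for a sign vector $s$ with $k$ nonzero entries. Taking norms gives
$$1=k\,(b/\zeta)^3\,g_2/b^2,$$
which is (8). Therefore $u-u^{\zeta,s}\to0$.

Now let $b=\infty$. Then $(W-\lambda)u\to0$ for some $\lambda$. For continuous $\varphi$ with $\varphi(\lambda)=1$ we have $u=\varphi(W)u+o(1)$. So $|u|_\infty^2\le\int\varphi^2d\sigma+o(1)$. The integral can be made arbitrarily small, a contradiction. ∎

By (B5), a fixed point with $|m|_\infty\ge\delta$ has $|m|=1+o(1)$ and $V(u)=o(1)$. Lemma C1 thus proves Theorem 3(a) and Theorem 5(b).

### 2. Stability of condensed vectors

At $u=u^{\zeta,s}$, by (C2),
$$b^{-1}\mathcal H_u(w)=\frac3\zeta\sum_{\mu:\,s_\mu\ne0}w_\mu^2-w\cdot\mathcal G_\zeta^{-1}w+o(|w|^2). \tag{C3}$$

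Suppose $k\ge2$. Choose two indices $\mu,\nu$ in the support of $s$, and put $w=\mathcal G_\zeta(s_\mu e_\mu-s_\nu e_\nu)$. This vector is bounded and $w\cdot u\to0$. The right side of (C3) tends to $6\zeta-2\zeta>0$.

Suppose $k=1$, with $s=\pm e_\mu$. Duality for the positive form $\mathcal G_\zeta^{-1}$ gives
$$\max_{0\ne w\perp u}\frac{w_\mu^2}{w\cdot\mathcal G_\zeta^{-1}w}=\min_{\gamma\in\mathbb R}\,(e_\mu-\gamma\mathcal G_\zeta e_\mu)\cdot\mathcal G_\zeta(e_\mu-\gamma\mathcal G_\zeta e_\mu)\to g_1-\frac{g_2^2}{g_3}=\zeta^3.$$
So $\mathcal H_u$ is uniformly negative definite if $3\zeta^2<1$, and it has a uniformly positive direction if $3\zeta^2>1$. When $b^2<4/27$, the two roots of (8) lie on opposite sides of $1/\sqrt3$.

Every condensed vector other than $\pm u_*^\mu$ thus has a positive direction. The derivatives of $\Phi$ on the unit ball are bounded independently of the size, so a positive direction persists at nearby points. Lemma B3 and Theorem 3(a) now give Theorem 3(b).

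### 3. Existence of memory states

Write $u_*=\pm u_*^\mu$. By (C2), negative definiteness and Taylor's formula, there are $c,\rho_0>0$ such that every unit vector with $|u-u_*|\le\rho_0$ satisfies
$$\Phi(u)\le\Phi(u_*)-c|u-u_*|^2+o(1),\qquad (u-u_*)\cdot V(u)\le-c|u-u_*|^2+o(1). \tag{C4}$$
The errors are uniform in $\mu$.

Minimize $H$ on the compact set $\{S:|m|\ge1/2,\ |u-u_*|\le\rho_0\}$. By (2) and (B1), $H/N=-|m|^2/2+o(h)$, and we always have $|m|\le r(u)$. Consider the configuration $S_i=X_iu_*/|X_iu_*|$, with an arbitrary spin where $X_iu_*=0$. The proof of Theorem 2 with $k_i=0$ shows that it has $m=u_*+o(1)$. It also has $|m|\ge u_*\cdot m=r(u_*)$.

The minimizer therefore satisfies $r(u)\ge|m|\ge r(u_*)-o(h)$. By (7) and (C4), it has $|m|\to1$ and $u-u_*\to0$. So it is an interior point, which proves Theorem 3(c). ∎

## Appendix D: Details on the retrieval dynamics

### 1. The limiting flow

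For a cue, independence gives $\mathbb E\sum_{\mu\ge2}m_\mu(0)^2\le a=O(h^2)$. So $m(0)/|m(0)|-e_1\to0$ and $h/|m(0)|\to0$ in probability. We add these to the almost sure limits of Appendix C. Theorem 2 gives $m(1)=e_1+o(1)$.

Put $u(t)=m(t)/|m(t)|$. By (B5) and induction, uniformly over all $t\ge1$,
$$|m(t)|=1+o(1),\qquad u(t+1)=u(t)+hV(u(t))+o(h). \tag{D1}$$
The polynomial map $V$ is Lipschitz on bounded sets, with constants independent of the size. By Gronwall's inequality, $u(t)=U(ht)+o(1)$ for $1\le t\le T/h$, where $\dot U=V(U)$ and $U(0)=e_1$.

If $b=\infty$, then $U(\tau)=e^{\tau W}e_1/|e^{\tau W}e_1|$. Lemma B1 and $\int e^{\tau x}\sigma(dx)=I_1(2\tau)/\tau$ give (10).

Let $b<\infty$. Let $p_n$ be the orthonormal polynomials of $\sigma$, so that
$$p_n(2\cos\vartheta)=\frac{\sin(n+1)\vartheta}{\sin\vartheta},\qquad xp_n=p_{n-1}+p_{n+1}.$$
Put $q_n=p_n(W)e_1$. Then $q_0=e_1$ and $Wq_n=q_{n-1}+q_{n+1}$. Lemma B1 gives $q_n\cdot q_j\to\delta_{nj}$, and $|q_n|_\infty\to0$ for $n\ge1$.

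For fixed $n_0$, the curve $\tilde U=\sum_{n\le n_0}\psi_nq_n$ therefore satisfies $\tilde U^3=\psi_0^3e_1+o(1)$. By (9), it solves $\dot U=V(U)$ up to an error
$$C\Big(\sum_{n\ge n_0}\psi_n^2\Big)^{1/2}+o(1).$$
The set $\psi([0,T])$ is compact in $\ell^2$, so this tail is uniformly small for large $n_0$. Gronwall's inequality now gives, uniformly on $[0,T]$,
$$U_1\to\psi_0,\qquad |V(U)|\to|\dot\psi|,\qquad \Phi(U)\to\Phi_\infty(\psi):=\frac b2\,\psi\cdot L\psi+\frac{\psi_0^4}4. \tag{D2}$$
This proves Theorem 5(a).

Equation (9) can be read as a linear equation whose generator is $bL$ plus a bounded diagonal term. Since $L$ has nonnegative entries, $\psi_n(\tau)\ge0$ for all $n$, and $\psi_0(\tau)>0$.

### 2. Below saturation

Let $b^2<4/27$ and $\zeta=1/\sqrt3$. Put $\phi_n=\zeta\psi_n-\psi_{n+1}$. From (9),
$$\dot\phi=bL\phi-\lambda\phi+(\zeta\psi_0^2-b)\,\psi_0\,e_0,\qquad \phi(0)=\zeta e_0.$$
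As long as $\psi_0^2\ge\sqrt3\,b$, the source term is nonnegative, and so $\phi\ge0$. Then $0\le\psi_n\le\zeta^n\psi_0$, and normalization forces $\psi_0^2\ge1-\zeta^2=2/3$. Since $2/3>\sqrt3\,b$, continuity gives
$$\psi_0(\tau)^2\ge2/3\qquad\text{for all }\tau\ge0. \tag{D3}$$

Fix a small $\rho>0$ with $2\rho\le\rho_0$. Let $\varepsilon'$ be given by Lemma C1 for $\delta=1/2$ and $\varepsilon=\rho$. The function $\Phi$ is bounded and $\frac d{d\tau}\Phi(U)=|V(U)|^2$. Hence $|V(U(\tau))|\le\varepsilon'$ at some time $\tau\le C/\varepsilon'^2$.

At that time $U_1\ge\sqrt{2/3}-o(1)$, by (D2) and (D3), so $U$ is within $\rho$ of a condensed vector. Every condensed vector other than $u_*^1$ has first coordinate below $\sqrt{2/3}$ by a fixed margin. For small $\rho$ the vector must therefore be $u_*^1$. So the orbit $u(t)$ enters the ball of radius $2\rho$ around $u_*^1$ within $O(d)$ steps.

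In that ball, (D1) and (C4) give
$$|u(t+1)-u_*^1|^2\le(1-2ch)\,|u(t)-u_*^1|^2+o(h).$$
For large sizes the ball is thus invariant. This proves Theorem 4. ∎

### 3. Above saturation

Let $4/27<b^2\le\infty$. We first show that for every $\gamma>0$ there is $T>0$ such that, for all large sizes,
$$\Phi(U(T))\ge\max\Phi-\gamma. \tag{D4}$$

For $b=\infty$, the limiting spectral measure of $U(\tau)$ is proportional to $e^{2\tau x}\sigma(dx)$. It concentrates at $2$ as $\tau\to\infty$, and $\|W\|\to2$. This gives (D4).

For $b<\infty$, a maximizer of $\Phi$ is a critical point. By Lemma C1 its maximum norm tends to zero, so $\max\Phi\le b+o(1)$.

Since $\frac d{d\tau}\Phi_\infty(\psi)=|\dot\psi|^2$ and $\Phi_\infty$ is bounded, there are times $\tau_j\to\infty$ with $\dot\psi(\tau_j)\to0$. Lemma C1 and (D2) imply $\psi_0(\tau_j)\to0$. Along a subsequence, therefore, $(L-x)\psi(\tau_j)\to0$ for some $x\in[-2,2]$.

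Each product $p_np_k$ is a sum of polynomials $p_l$, and $e_k=p_k(L)e_0$. So $p_n(L)$ has nonnegative entries. As $\psi\ge0$,
$$p_n(x)=\lim_j\psi(\tau_j)\cdot p_n(L)\psi(\tau_j)\ge0\qquad\text{for every }n.$$
The only such point of $[-2,2]$ is $x=2$. Hence $\Phi_\infty(\psi(\tau_j))\to b$, and (D2) gives (D4).

To reach arbitrarily late times we use the classical Lyapunov function of synchronous dynamics [20]. By the symmetry of the couplings,
$$\langle|\eta_i(t+1)|\rangle\ge\langle S_i(t)\cdot\eta_i(t+1)\rangle=\langle S_i(t+1)\cdot\eta_i(t)\rangle=\langle|\eta_i(t)|\rangle.$$
By (2), (B1), (B5) and (7), uniformly in $t\ge2$,
$$\langle|\eta_i(t)|\rangle=r(u(t-1))\,r(u(t))+o(h)=1-\frac1{2d}+2h\,\Phi(u(t))+o(h).$$
So $\Phi(u(t'))\ge\Phi(u(t))-o(1)$ uniformly over all $t'\ge t\ge2$, with no accumulation of errors. With (D4), this gives $\Phi(u(t))\ge\max\Phi-2\gamma$ for all $t\ge T/h$.

The Hessian of $\Phi$ is bounded, so $|V(u(t))|^2\le C\gamma$ at all these times. For small $\gamma$, Lemma C1 gives $|u(t)|_\infty<\varepsilon/2$. Since $|m(t)|=1+o(1)$, Theorem 5(c) follows. ∎
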